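# Marginal Coordinate Tests without Nuisance Rates: Conditional Independence Is Testable at Almost Every Scale and Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

We test whether one of a fixed number of Euclidean predictors is informative about a random-object response, given the others. Existing guarantees assume smoothness or rates for nuisance regressions, and no test is both valid under every null law and consistent against every alternative. We show that the failures can be confined to a negligible set. Fix any predictor law and any null response mechanism $G(\cdot\mid z)$, and consider the mechanisms $G(\cdot\mid az+b)$ with scalar $a>0$ and vector $b$. We construct one statistic that is asymptotically equivalent to the oracle statistic built from the true residuals. With $n$ labels and no unlabeled data, the equivalence holds in mean over bounded sets of $(a,b)$. With order $n\log^2n$ unlabeled observations, it holds for almost every $(a,b)$. When the oracle limit is nondegenerate, the wild bootstrap test then has exact asymptotic level and the oracle's root-$n$ local power. It is consistent against every alternative. No density, moment, smoothness or rate condition is needed. The almost-everywhere conclusion is impossible if only $a$ or only $b$ varies. We also give corresponding results for false discovery rate control and, under overlap and boundedness, for efficient effect estimation.

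## 1 Introduction

Distributions, networks and covariance matrices now commonly appear as regression responses, and one often needs to know which predictors such a response depends on. Let $X\in\mathbb R^p$ with $p\ge2$, and let $Y$ take values in a complete separable metric space $\mathcal Y$. The marginal coordinate hypothesis of Cook (2004) is
$$H_{0j}:\ Y\perp\!\!\!\perp X_j\mid X_{-j}.$$

Chen, Qiu, Wang and Yu (2026) test $H_{0j}$ with residuals from a regression of $X_j$ on $X_{-j}$, fitted on unlabeled data. With $n$ labels, their theory requires the regression error to be $o(n^{-1/2})$. For a $\beta$-Hölder function of $d$ variables, this calls for many more than $n^{1+d/(2\beta)}$ unlabeled observations. The test of Zhang, Yang and Shao (2026) for random objects instead requires a product of two errors to be small, as does the test of Shah and Peters (2020). Local permutation tests require smooth conditional laws (Kim et al., 2022).

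Some restriction is unavoidable. Shah and Peters (2020) proved that a test with uniform level has only trivial power. Györfi, Linder and Walk (2023) asked whether a universally strongly consistent test exists. Sutherland (2026) answered negatively: every consistent test has rejection probability with limit superior one under some null law.

This paper asks how many null laws must be given up. A null law has two parts: the predictor law, and the *mechanism* $G(\cdot\mid x_{-j})$ that generates the response. In the known counterexamples, the two parts oscillate together. We leave both arbitrary and vary only their relative scale and origin, replacing $G(\cdot\mid x_{-j})$ by $G(\cdot\mid ax_{-j}+b)$. This preserves the hypothesis and the predictor law. It smooths nothing, so both nuisance regressions remain arbitrary bounded measurable functions.

The construction rests on two facts. The squared confounding bias of a residual vector, averaged over $(a,b)$, is bounded by a family of Gaussian-kernel quadratic forms that does not involve $G$. For every configuration of the predictors, the true residuals are close to a vector for which all these forms are small. A convex program therefore finds residuals that are consistent and have negligible average bias, although they may converge arbitrarily slowly.

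We obtain three groups of results, all for fixed $p$.

1. The statistic matches its oracle in mean over $(a,b)$ without unlabeled data, and for almost every $(a,b)$ with order $n\log^2n$ unlabeled observations (Theorem 2). Exact level and oracle local power follow when the limit is nondegenerate. Varying the scale alone or the origin alone does not suffice for any test (Theorem 4).
2. The statistic gives finite-sample level and false discovery rate (FDR) control on average over $(a,b)$. It also gives a test that is strongly consistent under every alternative and under almost every rescaled and shifted null (Theorem 5).
3. For a binary coordinate, the same method gives root-$n$ efficient effect estimation in measure over $(a,b)$, under a known overlap bound and bounded covariates and outcomes (Theorem 6). This contrasts with the worst-case impossibility of Robins and Ritov (1997).

Several ideas come from earlier work. Guarantees outside a small exceptional set appear in Hall and Li (1993) and in smoothed analysis (Spielman and Teng, 2004). Besserve et al. (2018) use random group elements to express that a mechanism is unrelated to its input law. Our bias bound adapts the Plancherel argument for the continuous wavelet transform (Grossmann and Morlet, 1984). The convex program is related to multiresolution residual constraints (Davies and Kovac, 2001), balancing weights (Kallus, 2020; Hirshberg and Wager, 2021), and worst-case spatial variance bounds (Müller and Watson, 2022). The new point is that one set of constraints serves all mechanisms and all predictor laws without loss of efficiency.

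Section 2 gives the population results. Section 3 develops the test, Section 4 treats simultaneous inference, and Section 5 treats effect estimation. Section 6 concludes, and the Supplementary Material contains all proofs.

## 2 Population characterization

### 2.1 Exact population criterion

Fix $j$, and write $U=X_j$, $Z=X_{-j}$ and $q=p-1$. The following condition concerns only the analyst's choice of features.

**Assumption 1.** The maps $\psi:\mathbb R\to\mathcal H_1$ and $\phi:\mathcal Y\to\mathcal H_2$ are measurable and take values in the unit balls of separable Hilbert spaces. Integration of either map is one-to-one on finite signed measures.

We assume this throughout. The Gaussian kernel provides $\psi$. For $\phi$, one may always take $(2^{-k}1_{A_k}(y))_{k\ge1}$, where $\{A_k\}$ is a countable generating $\pi$-system containing $\mathcal Y$. For a metric $d$ of negative type, one may use the kernel $e^{-d}$ (Ziegel et al., 2024).

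Put $\omega(z)=e^{-|z|^2/2}$, and let $\kappa$ be a feature map with
$$\langle\kappa(z),\kappa(z')\rangle=\omega(z)^2\omega(z')^2e^{-|z-z'|^2/2}.$$
Define
$$\Phi=\phi(Y)\otimes\kappa(Z),\qquad f(Z)=E\{\psi(U)\mid Z\},\qquad h(Z)=E(\Phi\mid Z).$$
The true residuals are $V=\psi(U)-f(Z)$ and $\varepsilon=\Phi-h(Z)$. Set $\mu=E(V\otimes\varepsilon)=E(V\otimes\Phi)$.

**Proposition 1.** $H_{0j}$ holds if and only if $\mu=0$.

Criteria of this type are standard (Zhang et al., 2011). Here $\|\mu\|^2$ sums the criteria of Chen et al. (2026) over all coordinates of $\psi$, so no exhaustiveness condition arises.

### 2.2 Scale and origin

Let $P_X$ be any law on $\mathbb R^p$, and let $G$ be any Markov kernel from $\mathbb R^q$ to $\mathcal Y$. For a *position* $\gamma=(a,b)\in(0,\infty)\times\mathbb R^q$, define $P_\gamma$ by
$$X\sim P_X,\qquad Y\mid X\sim G(\cdot\mid aZ+b).\tag{1}$$
Every $P_\gamma$ satisfies $H_{0j}$, and every null law equals $P_{(1,0)}$ for some $(P_X,G)$. Under $P_\gamma$,
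$$h(z)=g(az+b)\otimes\kappa(z),\qquad g(z)=\int\phi(y)\,G(dy\mid z).$$
Write $\operatorname{Av}_\rho$ for the Lebesgue average over $D_\rho=(0,\rho]\times[-\rho,\rho]^q$.

For $\xi\in\mathbb R^q$, define the positive definite kernel
$$K_\xi(z,z')=\omega(z)\omega(z')\exp\big[-2|z-z'|^2-\{\xi^\top(z-z')\}^2/2\big].$$
Given points $z_1,\dots,z_N$ and $w\in\mathcal H_1^N$, put
$$|w|^2=\sum_i\|w_i\|^2,\qquad \mathcal M_\xi(w)=\sum_{i,l}\langle w_i,w_l\rangle K_\xi(z_i,z_l).$$

**Theorem 1.** Let $g$ be measurable with $\|g\|\le1$, and let $\rho>0$. There is a measure $\nu$ of mass at most one, depending only on $g$ and $\rho$, such that for all $N$, all points $z_i$ and all $w$,
$$\operatorname{Av}_\rho\Big\|\sum_{i=1}^Nw_i\otimes g(az_i+b)\otimes\kappa(z_i)\Big\|^2\le5\cdot6^q\int\min\{\mathcal M_\xi(w),\,e^{|\xi|^2}\mathcal M_0(w)\}\,\nu(d\xi).$$

The sum on the left is the confounding bias of the residuals $w$. The quadratic forms on the right can be computed from the predictors alone.

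## 3 Semi-supervised coordinate inference

### 3.1 Test statistic

We observe i.i.d. predictors $(U_i,Z_i)$, $i\le N$. The first $n$ carry responses, where $2\le n\le N$. A further $m=\lceil\sqrt n\rceil$ labeled observations form an independent pilot sample.

For an integer $l$, let $k\ge0$ be the largest integer with $2^{(2k+1)q}\le l^{1/4}$. The partition $\mathcal C_l$ consists of the dyadic cubes of side $2^{-k}$ in $[-2^k,2^k)^q$, together with the complement of that box. If no such $k$ exists, use the trivial partition. These partitions are nested and generate the Borel sets.

Let $H$ be the $N\times N$ matrix that averages within the cells of $\mathcal C_N$. Evaluating $\mathcal M_\xi$ at $Z_1,\dots,Z_N$, consider the constraints
$$\sup_{\xi\in\mathbb R^q}\mathcal M_\xi(w)\le5N,\qquad \mathcal M_0(w)\le N/\log N.\tag{2}$$
Let $\mathcal W$ be the set of $w$ satisfying (2) and $Hw=0$. It is closed and convex and contains zero. The estimated residuals are
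$$w=\arg\min_{w'\in\mathcal W}\sum_{i=1}^N\|\psi(U_i)-w_i'\|^2.$$

**Proposition 2.** For every $P_X$, we have $E\|w_1-V_1\|^2\to0$ as $N\to\infty$. Moreover, $|w-V|^2/N\to0$ almost surely along $N=2^k$.

Thus the constraints can always be imposed without losing consistency.

On each cell of $\mathcal C_m$, let $\hat h$ be the pilot average of $\Phi$, or zero if the cell is empty. The statistic and its oracle are
$$S=n^{-1/2}\sum_{i=1}^nw_i\otimes\{\Phi_i-\hat h(Z_i)\},\qquad S^\circ=n^{-1/2}\sum_{i=1}^nV_i\otimes\varepsilon_i.$$
We reject for large values of $W=\|S\|^2$. When $N=n$, the constraint $Hw=0$ removes $\hat h$ from $S$.

### 3.2 Asymptotic null distribution

Let $\Delta_n(\gamma)=E_\gamma\|S-S^\circ\|^2$. The following is the main result.

**Theorem 2.** Let $P_X$ and $G$ in (1) be arbitrary, and let $n\to\infty$.

1. For any $N\ge n$ and every $\rho>0$, we have $\operatorname{Av}_\rho\Delta_n\to0$.
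2. If $N$ is a power of two and $N\ge n\log^2n$, then $\Delta_n(\gamma)\to0$ for Lebesgue-almost every $\gamma$.
3. Suppose that $g(z)=\int e^{\mathrm i\xi^\top z}c(\xi)\,\tau(d\xi)$, where $\|c\|\le1$ and $\tau$ is a positive measure with $\int(1+|\xi|)^{1/2}d\tau<\infty$. Then $\Delta_n(\gamma)\to0$ for every $\gamma$ and any $N\ge n$.

Call $\gamma$ *regular* if $\Delta_n(\gamma)\to0$. At a regular position, the Hilbert space central limit theorem gives
$$W\Rightarrow\|\mathbb G\|^2,\qquad\mathbb G\sim N(0,\Sigma_\gamma),\qquad\Sigma_\gamma=\operatorname{Cov}_\gamma(V\otimes\varepsilon).$$
Part 3 shows that sufficiently smooth mechanisms have no exceptional positions, however rough the predictor law is.

**Remark 1.** The proofs do not use that $U$ is scalar. Taking $U=X$ and $Z=B^\top X$ gives the same results for testing whether a given $B$ is a sufficient reduction. This holds for every $B$ and needs no linearity condition.

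### 3.3 Wild bootstrap calibration

Form $S^*$ by multiplying the summands of $S$ by independent standard normal variables. Let $\hat p$ be the conditional probability, given the data, that $\|S^*\|^2\ge W$. Define the oracle p-value $\hat p^\circ$ in the same way from $S^\circ$. Fix $\alpha\in(0,1)$.

**Corollary 1.** If $\gamma$ is regular and $\Sigma_\gamma\ne0$, then $\hat p-\hat p^\circ\to0$ in probability and $\hat p$ is asymptotically uniform. For any $N\ge n$ and $\rho>0$, we have $P_\gamma(\hat p\le\alpha)\to\alpha$ in Lebesgue measure on $\{\gamma\in D_\rho:\Sigma_\gamma\ne0\}$.

### 3.4 Power under fixed and local alternatives

Let $s$ be bounded and measurable, with $E_\gamma\{s(X,Y)\mid X\}=0$. Consider the local alternatives
$$X\sim P_X,\qquad Y\mid X\sim\{1+n^{-1/2}s(X,y)\}\,G(dy\mid aZ+b),\tag{3}$$
and put $\mu_s=E_\gamma(s\,V\otimes\varepsilon)$.

**Theorem 3.**

1. Under every fixed law violating $H_{0j}$, we have $W/n\to\|\mu\|^2>0$ and $\hat p\to0$ in probability.
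2. Let $\gamma$ be regular with $\Sigma_\gamma\ne0$, and let $c_\alpha$ be the upper $\alpha$-quantile of $\|\mathbb G\|^2$. Under (3), the test agrees with the oracle test with probability tending to one. Its power tends to $P(\|\mathbb G+\mu_s\|^2>c_\alpha)$. Moreover, $\mu_s=0$ if and only if $s$ is almost surely a function of $(Y,Z)$.

### 3.5 Both scale and origin are needed

**Theorem 4.** Suppose that $\mathcal Y$ has at least two points. Consider any sequence of tests, the $n$th using $n$ labeled and a prescribed finite number of unlabeled observations, that is consistent against every law violating $H_{0j}$. There are $P_X$ and $G$ such that
$$\limsup_nP_{(1,b)}(\text{reject})=1\quad\text{for almost every }b.$$
There are also $P_X$ and $G$ for which the same conclusion holds at $(a,0)$ for almost every $a>0$.

A shift changes only the phase of $\cos(lz)$, and a dilation changes only the phase of $\cos(l\log z)$. Theorem 1 shows that no mechanism can resist both.

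## 4 Simultaneous inference via e-values

Now let $G$ be a kernel on $\mathbb R^p$ and $Y\mid X\sim G(\cdot\mid aX+b)$, with $b\in\mathbb R^p$. Let $\mathcal N$ be the set of coordinates on which $G$ does not depend. We count a discovery as false when it belongs to $\mathcal N$.

Each $j\in\mathcal N$ satisfies $H_{0j}$. If $X$ has a positive density on $\mathbb R^p$, we may take $\mathcal N$ to be exactly the set of true nulls. Indeed, averaging $G$ over the null coordinates changes it only on a Lebesgue-null set, and so changes no $P_\gamma$.

Let $W_j$ and $\hat p_j$ denote the statistic and p-value for coordinate $j$, and put $e_j=W_j/(80\cdot6^{p-1})$. Let $W_j^{(k)}$ be the statistic computed from the first $2^k$ terms of a labeled sequence, with $N=n=2^k$.

**Theorem 5.** The following hold for every $P_X$ and $G$.

1. For all $N\ge n\ge2$, $\rho>0$ and $j\in\mathcal N$, we have $\operatorname{Av}_\rho E_\gamma e_j\le1$. The e-BH procedure of Wang and Ramdas (2022), applied to $e_1,\dots,e_p$ at level $\alpha$, satisfies $\operatorname{Av}_\rho\mathrm{FDR}\le\alpha$.
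2. Take $N$ as in part 2 of Theorem 2. Apply e-BH to $F(\hat p_j)$, where $F:[0,1]\to[0,\infty)$ is continuous and $\int_0^1F\le1$. Then $\limsup_n\mathrm{FDR}\le\alpha$ for almost every $\gamma$ at which $\Sigma_\gamma\ne0$ for each $j\in\mathcal N$.
3. For almost every $\gamma$, almost surely, no $j\in\mathcal N$ satisfies $W_j^{(k)}>k^2$ for infinitely many $k$. Under every law violating $H_{0j}$, almost surely, $W_j^{(k)}>k^2$ for all large $k$.

The test $e_j\ge1/\alpha$ therefore has average level $\alpha$ at every sample size and is consistent against every alternative. By Shah and Peters (2020), this would be impossible without the average. By Sutherland (2026), part 3 would be impossible without the exceptional set.

## 5 Effect estimation for a binary coordinate

Suppose that $U\in\{0,1\}$ and $|Z|\le1$, and that $\pi(Z)=P(U=1\mid Z)\ge\pi_0$ for a known $\pi_0>0$. Given $U=1$ and $Z$, let $Y\sim G(\cdot\mid aZ+b)$. The response law given $U=0$ is unrestricted.

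The target is the adjusted mean $\theta=E\,g(aZ+b)$. Here $\phi$ may be any measurable map into a Hilbert unit ball, such as a bounded real outcome. With $g_i=g(aZ_i+b)$, the efficient influence function is (Hahn, 1998)
$$I_i=g_i-\theta+\frac{U_i}{\pi(Z_i)}\{\phi(Y_i)-g_i\}.$$

Take $N=n$, and set
$$\lambda_i=\pi_0e^{3(|Z_i|^2-1)/2},\qquad\tilde v_i=U_i/\max\{(HU)_i,\pi_0\}.$$
Call $v\in\mathbb R^n$ feasible if $v_i=0$ whenever $U_i=0$ and the vector $(\lambda_i(v_i-1))_i$ satisfies (2). Let $v$ be the feasible vector nearest to $\tilde v$, or $\tilde v$ if none exists. Put $\hat\theta=n^{-1}\sum_iv_i\phi(Y_i)$.

**Theorem 6.** For every such predictor law, every $G$, and all $\rho,\delta>0$,
$$\operatorname{Av}_\rho P_\gamma\Big\{\Big\|\sqrt n(\hat\theta-\theta)-n^{-1/2}\sum_{i=1}^nI_i\Big\|>\delta\Big\}\to0.$$

If both arms satisfy these conditions, subtracting the two estimators gives the same efficient expansion for the average treatment effect.

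## 6 Conclusion

Rate conditions on nuisance regressions protect against an alignment between the predictor law and the response mechanism. For any given pair, that alignment can be rendered harmless at almost every scale and origin.

The results have limits. For a rough mechanism, they give no guarantee at one specified position, and no consistent test can. The dimension is fixed, and the finite-sample constant grows exponentially with it. We have not studied computation or numerical performance. We do not know whether the logarithmic factor in part 2 of Theorem 2 can be removed.

## Supplementary Material

Constants $C,c>0$ depend only on $q$, and in Section G also on $\pi_0$. Hilbert spaces are complexified when needed.

### A. Proof of Proposition 1

Let $P^0=P_{YZ}P_{U\mid Z}$. Then $\mu=\int\psi\otimes\phi\otimes\kappa\,d(P-P^0)$.

Integration of $\kappa$ is injective on finite signed measures, by uniqueness of Fourier transforms. If $\mu=0$, apply injectivity to one factor at a time, fixing coordinates of the remaining factors. This replaces each feature map by the indicator of an arbitrary Borel set. Hence $P=P^0$, which is $H_{0j}$. The converse is immediate. ∎

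### B. Proof of Theorem 1

Replacing $g$ by $g(\rho\,\cdot)$, assume $\rho=1$. Define
$$\hat w(\zeta)=\sum_i\omega(z_i)e^{\mathrm i\zeta^\top z_i}w_i.$$
Let $T\sim N(0,1)$ and $\eta,\eta_1,\eta_2\sim N(0,I_q)$ be independent. Expanding the square gives
$$\mathcal M_\xi(w)=E\|\hat w(T\xi+2\eta)\|^2.\tag{4}$$
Similarly, the squared norm in the theorem equals
$$R(a,b)=E\Big\|\sum_i\omega(z_i)^2e^{\mathrm i\eta^\top z_i}\,w_i\otimes g(az_i+b)\Big\|^2.$$

For $0<a\le1$, the parallelogram identity gives
$$e^{-|b|^2/2}\omega(z)=e^{-|az+b|^2/4}\,E\exp\Big\{\mathrm i\,\frac{\eta_1^\top(az-b)}{\sqrt2}+\mathrm i\sqrt{1-a^2}\,\eta_2^\top z\Big\}.$$
Put $\tilde g(u)=e^{-|u|^2/4}g(u)$ and $\sigma_a^2=2-a^2/2$. Substitute the last identity for one factor $\omega(z_i)$ and apply Jensen's inequality. The phase involving $b$ is common to all $i$, so
$$e^{-|b|^2}R(a,b)\le E\Big\|\sum_i\omega(z_i)e^{\mathrm i\sigma_a\eta^\top z_i}\,w_i\otimes\tilde g(az_i+b)\Big\|^2.$$

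Plancherel's theorem in $b$ now yields
$$\int e^{-|b|^2}R(a,b)\,db\le(2\pi)^{q/2}\int E\|\hat w(a\xi+\sigma_a\eta)\|^2\,\nu(d\xi).\tag{5}$$
Here $\nu$ has density proportional to the squared norm of the Fourier transform of $\tilde g$. Its mass is $(2\pi)^{-q/2}\int\|\tilde g\|^2\le1$.

For $3/2\le\sigma^2\le2$, the inequality $|y-x'|^2\le2|y-x|^2+2|x-x'|^2$ gives the comparison of measures
$$N(x,\sigma^2I)\le(8/3)^{q/2}e^{|x-x'|^2/4}\,N(x',4I).\tag{6}$$
Use (6) with $x=a\xi$, first with $x'=a\xi$ and then with $x'=0$. The density of $T$ is at least $(2\pi e)^{-1/2}$ on $(0,1]$. By (4),
$$\int_0^1E\|\hat w(a\xi+\sigma_a\eta)\|^2da\le(2\pi e)^{1/2}(8/3)^{q/2}\min\{\mathcal M_\xi(w),e^{|\xi|^2}\mathcal M_0(w)\}.$$
The set $D_1$ has volume $2^q$, and $e^{-|b|^2}\ge e^{-q}$ on it. Combining with (5) gives the constant
$$(2\pi e)^{1/2}\{(e/2)(16\pi/3)^{1/2}\}^q\le5\cdot6^q.\qquad∎$$

### C. Proof of Proposition 2

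We use three standard facts.

**Covering.** Suppose a class of $[0,1]$-valued functions is obtained by applying a fixed monotone map to members of a finite-dimensional function space. For every probability $Q$ and $0<\delta\le1$, its $L_2(Q)$ covering number at radius $\delta$ is at most $(A/\delta)^{d_0}$. The constants $A,d_0\ge1$ depend only on the dimension (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

Apply this to $t\mapsto e^{-(\xi^\top t)^2/2}$ and the empirical law of the differences $z_i-z_l$. The matrices $K_\xi$ then have covering numbers at most $(A/\delta)^{d_0}$ in the norm $\|\cdot\|_F/N$, for every configuration of points.

**Chaining.** Let $r\ge2$. If a separable process satisfies $\|\Xi_s-\Xi_t\|_{L_r}\le\varrho(s,t)$, then
$$E\sup_{s,t}|\Xi_s-\Xi_t|\le C_r\int_0^{\operatorname{diam}}D(\delta)^{1/r}d\delta,$$
where $D$ is the packing number for $\varrho$ (ibid., Corollary 2.2.5). Its use for degenerate U-processes follows Nolan and Pollard (1987).

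**Moments.** For $r\ge2$, Hilbert-valued martingale differences satisfy $\|\sum_lD_l\|_{L_r}\le C_r(\sum_l\|D_l\|_{L_r}^2)^{1/2}$, by Burkholder's (1988) and Minkowski's inequalities.

Let $R_{il}$ be a function of the $i$th and $l$th members of an independent sequence, centered in each argument, with $\|R_{il}\|\le b_{il}$. Apply the martingale inequality to the larger index and then, conditionally, to the smaller one. This gives
$$\Big\|\sum_{i\ne l}R_{il}\Big\|_{L_r}\le C_r\Big(\sum_{i\ne l}b_{il}^2\Big)^{1/2}.\tag{7}$$

**Lemma 1.** Fix any $z_1,\dots,z_N\in\mathbb R^q$. There is an orthogonal projection matrix $\Pi$ of rank at most $CN^{1/4}$, whose range contains that of $H$, with the following property. Let $V_i$ be independent and centered with $\|V_i\|\le2$, and put $V^\circ=(I-\Pi)V$. With probability at least $1-CN^{-c}$,
$$|\Pi V|\le N^{1/4},\qquad\sup_\xi\mathcal M_\xi(V^\circ)\le\tfrac92N,\qquad\mathcal M_0(V^\circ)\le\frac N{2\log N}.$$

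*Proof.* By enlarging $C$, we may assume that $N$ is large.

*Construction.* Set $\epsilon=N^{-1/(4d_0+8)}$. Choose an $\epsilon$-net of at most $C\epsilon^{-d_0}$ matrices from the family $K_\xi$. Each is positive semidefinite with trace at most $N$. It therefore has at most $\epsilon^{-2}$ eigenvalues above $\epsilon^2N$, and the squares of its other eigenvalues sum to at most $\epsilon^2N^2$.

Let $\Pi$ project onto the span of all these leading eigenvectors and the cell indicators. Its rank is at most $CN^{1/4}$. The matrices $M^\xi=(I-\Pi)K_\xi(I-\Pi)$ satisfy
$$\sup_\xi\|M^\xi\|_F\le2\epsilon N.\tag{8}$$

*First bound.* We have $E|\Pi V|^2\le4\operatorname{rank}\Pi$. Markov's inequality applies.

*Second bound.* The diagonal entries of $M^\xi$ are nonnegative and sum to at most $N$. Hence
$$\mathcal M_\xi(V^\circ)\le4N+N\Xi_\xi,\qquad\Xi_\xi=N^{-1}\sum_{i\ne l}M^\xi_{il}\langle V_i,V_l\rangle.$$
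Take $r=2d_0$. By (7), the $L_r$ increments of $\Xi$ are at most $C\|M^\xi-M^{\xi'}\|_F/N$, and $\|\Xi_0\|_{L_r}\le C\epsilon$. Multiplication by $I-\Pi$ does not increase Frobenius distances, so the covering bound applies to the $M^\xi$. Chaining and (8) give
$$E\sup_\xi|\Xi_\xi|\le C\epsilon+C\int_0^{4\epsilon}\delta^{-1/2}d\delta\le C\sqrt\epsilon.$$
Thus $\sup_\xi\Xi_\xi\le1/2$ with probability at least $1-C\sqrt\epsilon$.

*Third bound.* The feature map $k_0$ of $K_0$ satisfies $\|k_0(z)\|=\omega(z)$ and $\|k_0(z)-k_0(z')\|^2\le5|z-z'|^2$. Its squared oscillation on every cell of $\mathcal C_N$, including the unbounded cell, is therefore at most $CN^{-1/(4q)}$. The trace of $(I-H)K_0$ is the within-cell sum of squares of the $k_0(z_i)$. Hence
$$E\mathcal M_0(V^\circ)\le4\operatorname{tr}\{(I-\Pi)K_0\}\le4\operatorname{tr}\{(I-H)K_0\}\le CN^{1-1/(4q)}.$$
Markov's inequality completes the proof. ∎

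To prove Proposition 2, condition on the $Z_i$ and apply Lemma 1 to the true residuals. Write $\boldsymbol\psi=(\psi(U_i))_i$ and $\mathbf f=(f(Z_i))_i$. On the event in the lemma, $V^\circ\in\mathcal W$.

Since $\mathcal W\subset\ker H$, the vector $w$ is also the projection of $(I-H)\boldsymbol\psi$ onto $\mathcal W$. Projection onto a closed convex set is a contraction, so
$$|w-V^\circ|\le|(I-H)\boldsymbol\psi-V^\circ|=|(I-H)\mathbf f+(\Pi-H)V|.$$
Consequently, with probability at least $1-CN^{-c}$,
$$|w-V|\le|(I-H)\mathbf f|+2N^{1/4}.\tag{9}$$

Let $f_l$ be the conditional expectation of $f$ given the cell of $\mathcal C_l$. For $l\le N$,
$$|(I-H)\mathbf f|^2\le\sum_i\|f(Z_i)-f_l(Z_i)\|^2.$$
The strong law, followed by martingale convergence as $l\to\infty$, shows that $|(I-H)\mathbf f|^2/N\to0$ almost surely. By (9), $|w-V|^2/N\to0$ in probability. Borel–Cantelli gives almost sure convergence along $N=2^k$.

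Finally, $0\in\mathcal W$ implies $|w|\le\sqrt N$, so $|w-V|^2/N\le9$. The construction is permutation equivariant. Hence
$$E\|w_1\|^2\le1,\qquad E\|w_1-V_1\|^2=E|w-V|^2/N\to0.\qquad∎$$

### D. Proofs of Theorem 2, Corollary 1 and Theorem 3

The pilot estimator is consistent under every law. Let $h_m$ be the conditional expectation of $h$ given the cell of $\mathcal C_m$. A cell with $l$ pilot observations has conditional mean squared error at most $2/(l+1)$. For a cell of probability $t>0$, the binomial count satisfies $E(l+1)^{-1}\le\{(m+1)t\}^{-1}$. Therefore
$$E\|\hat h(Z_1)-h_m(Z_1)\|^2\le2|\mathcal C_m|/(m+1)\to0.$$
Martingale convergence gives $E\|\hat h(Z_1)-h(Z_1)\|^2\to0$. With Proposition 2, it follows that
$$E\big\|w_1\otimes\{\Phi_1-\hat h(Z_1)\}-V_1\otimes\varepsilon_1\big\|^2\to0.\tag{10}$$

*Proof of Theorem 2.* Put $x_i=w_i\otimes(h-\hat h)(Z_i)$. The function $\hat h$ is constant on the cells of $\mathcal C_N$, so $\sum_{i\le N}w_i\otimes\hat h(Z_i)=0$. Thus
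$$\sqrt n(S-S^\circ)=\sum_{i\le n}(w_i-V_i)\otimes\varepsilon_i+\Big(\sum_{i\le n}x_i-\frac nN\sum_{i\le N}x_i\Big)+\frac nN\sum_{i\le N}w_i\otimes h(Z_i).\tag{11}$$

Under $P_\gamma$, the $\varepsilon_i$ are independent and centered given all predictors, with conditional second moments at most one. The first term therefore has second moment at most $nE\|w_1-V_1\|^2$.

The $x_i$ are exchangeable. By the variance formula for sampling without replacement, the second term has second moment at most
$$nE\|x_1\|^2\le8n\big\{E\|w_1-V_1\|^2+E\|(h-\hat h)(Z_1)\|^2\big\}.$$
Both bounds are $o(n)$ for every $\gamma$, and at most $Cn$ uniformly in $\gamma$. Hence
$$\Delta_n(\gamma)\le r_n(\gamma)+\frac{3n}NB_N(\gamma),\qquad B_N(\gamma)=\frac1NE\Big\|\sum_{i\le N}w_i\otimes h(Z_i)\Big\|^2,$$
where $r_n\to0$ pointwise and boundedly.

The joint law of the predictors and $w$ does not depend on $\gamma$. Theorem 1 and (2) therefore give
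$$\operatorname{Av}_\rho B_N\le5\cdot6^q\int\min\{5,e^{|\xi|^2}/\log N\}\,\nu(d\xi)\le25\cdot6^q.\tag{12}$$
The integral tends to zero by dominated convergence, which proves part 1.

By (12), $\sum_kk^{-2}B_{2^k}(\gamma)$ is finite for almost every $\gamma$. At such positions, $B_N(\gamma)=o(\log^2N)$ along powers of two. Since $N\ge n\log^2n$ implies $n\log^2N=O(N)$, part 2 follows.

For part 3, the assumed class of functions is invariant under changes of position, so take $\gamma=(1,0)$. Write $\omega(z)=Ee^{\mathrm i\eta_1^\top z}$ and apply Jensen's inequality as in Section B. This gives
$$\Big\|\sum_ie^{\mathrm i\xi^\top Z_i}w_i\otimes\kappa(Z_i)\Big\|^2\le E_\eta\|\hat w(\xi+\sqrt2\eta)\|^2\le C\min\{(1+|\xi|)\mathcal M_\xi(w),e^{|\xi|^2}\mathcal M_0(w)\}.$$
For the first entry of the minimum, use (6) with $x'=t\xi$ and integrate over $|t-1|\le(1+|\xi|)^{-1}$. For the second, use $x'=0$. Integrate square roots against $\tau$. By (2) and dominated convergence, $B_N(\gamma)\to0$. ∎

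*Proof of Corollary 1.* Use the same multipliers for both bootstrap statistics. By (10), their difference tends to zero in mean square.

The oracle bootstrap statistic is conditionally Gaussian. Its covariance converges to $\Sigma_\gamma$ in trace norm, by the law of large numbers. Since $\Sigma_\gamma\ne0$, the distribution function $F_0$ of $\|\mathbb G\|^2$ is continuous. Both bootstrap distribution functions therefore converge uniformly to $F_0$ in probability. At a regular position, both p-values equal $1-F_0(\|S^\circ\|^2)+o_P(1)$, which is asymptotically uniform.

This argument also applies along subsequences. By part 1 of Theorem 2, every subsequence has a further subsequence on which $\Delta_n\to0$ almost everywhere in $D_\rho$. This proves convergence in measure. ∎

*Proof of Theorem 3.* Under any law, (10) and the law of large numbers give $S/\sqrt n\to\mu$ in probability. Also $E\|S^*\|^2\le4$. Proposition 1 and Markov's inequality prove part 1.

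The likelihood ratio of (3) to $P_\gamma$, including the pilot sample, has second moment at most $e^{2\|s\|_\infty^2}$. By Cauchy–Schwarz, events of vanishing null probability also have vanishing probability under (3). Corollary 1 thus gives agreement of the two tests. Le Cam's third lemma gives $S^\circ\Rightarrow\mathbb G+\mu_s$, and the power formula follows.

Under the null, $f(Z)=E\{\psi(U)\mid Y,Z\}$. Together with $E(s\mid X)=0$, this yields
$$\mu_s=E\big[\{s-E(s\mid Y,Z)\}\,\psi(U)\otimes\Phi\big].$$
The injectivity argument of Section A proves the last assertion. ∎

### E. Proof of Theorem 4

We adapt the diagonal argument of Sutherland (2026) by adding a random phase.

Identify two response values with $\pm1$. Take $Z=(T,0,\dots,0)$, with $T$ uniform on $[0,1]$. For a function $F$ with $|F|\le1/4$, let $U\in\{\pm1\}$ have conditional mean $F(T)$, and let $G(\cdot\mid z)$ have mean $F(z_1)$. Only the first coordinate of the shift matters. Call it $b$, and give it the standard normal law. Relative to the uniform law, $(T,U,Y)$ has density
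$$\{1+uF(t)\}\{1+yF(t+b)\}.$$

Start with $F_0=0$. At stage $k$, let $L_k\ge1$ bound all total sample sizes used at earlier stages, and put $c_k=2^{-k-2}/L_k$. Let $Q_{b,\vartheta}$ have density
$$\{1+uF_{k-1}(t)\}\{1+yF_{k-1}(t+b)\}+\tfrac12c_k^2\,uy\cos\vartheta.$$
This law violates the null whenever $\cos\vartheta\ne0$. By consistency and dominated convergence, there is $n_k>n_{k-1}$ at which the acceptance probability, averaged over $b$ and uniform $\vartheta$, is below $2^{-k}$.

Now consider the null law built from $F_{k-1}+c_k\cos(l\,\cdot)$. At sample size $n_k$, its likelihood is a trigonometric polynomial in $lT_1,lT_2,\dots$ and $lb$, with bounded coefficients that do not depend on $l$. By the Riemann–Lebesgue lemma, the limit of the averaged acceptance probability as $l\to\infty$ is obtained by replacing these arguments with independent uniform phases. Averaging the phases $lT_i$ gives exactly the likelihood under $Q_{b,\vartheta}$, with $\vartheta$ in place of $lb$.

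We can therefore choose $l_k$ so that $F_k=F_{k-1}+c_k\cos(l_k\,\cdot)$ has averaged acceptance probability below $2^{1-k}$ at $n_k$.

Let $F=\lim_kF_k$. At sample size $n_k$, replacing $F_k$ by $F$ changes the data law in total variation by at most $2^{-k}$, by the choice of the later amplitudes. The averaged acceptance probabilities under $F$ are thus summable along $n_k$. For almost every $b$, the rejection probability tends to one along that sequence.

For dilations, use $Z_1=e^T$ and let $G(\cdot\mid z)$ have mean $F(\log z_1)$ for $z_1>0$. The same construction applies with $\log a$ in place of $b$. ∎

### F. Proof of Theorem 5

For $j\in\mathcal N$, the law depends on $b$ only through $b_{-j}$, so the preceding bounds apply.

Decompose $\sqrt nS$ as in (11), with $w_i$ in place of $w_i-V_i$. The first two terms have second moments at most $n$ and $4n$. By (12), the averaged second moment of the third is at most $25\cdot6^qn$. Hence
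$$\operatorname{Av}_\rho E_\gamma W_j\le3(5+25\cdot6^q)\le80\cdot6^q.$$
If e-BH makes $R$ rejections, each rejected e-value is at least $p/(\alpha R)$. Its false discovery proportion is thus at most $(\alpha/p)\sum_{j\in\mathcal N}e_j$. This proves part 1.

For part 2, Theorem 2 and Corollary 1 give $EF(\hat p_j)\to\int_0^1F\le1$ for each $j\in\mathcal N$. The same inequality applies.

For part 3, Markov's inequality gives $\operatorname{Av}_\rho\sum_kP_\gamma(W_j^{(k)}>k^2)<\infty$ for $j\in\mathcal N$. Borel–Cantelli proves the null assertion. Under an alternative, Proposition 2 and the strong law give $2^{-k}\sum_{i\le2^k}w_i\otimes\Phi_i\to\mu\ne0$ almost surely. Hence $2^{-k}W_j^{(k)}\to\|\mu\|^2>0$ almost surely. ∎

### G. Proof of Theorem 6

Condition on the $Z_i$. Put $v_i^*=U_i/\pi(Z_i)$, and apply Lemma 1 to $V_i=\lambda_i(v_i^*-1)$, which are centered and bounded by one. Define
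$$v_i^\circ=v_i^*\{1-(\Pi V)_i/\lambda_i\},\qquad x_i=(v_i^*-1)(\Pi V)_i.$$
Then $v_i^\circ=0$ whenever $U_i=0$, and $\lambda_i(v_i^\circ-1)=V_i^\circ-x_i$. Both $|v^\circ-v^*|$ and $|x|$ are $O_P(n^{1/4})$.

We first show that $v^\circ$ is feasible with probability tending to one. If $k_\xi$ is the feature map of $K_\xi$, then
$$\mathcal M_\xi(x)^{1/2}=\Big\|\sum_{i,l}\Pi_{il}(v_i^*-1)V_l\,k_\xi(Z_i)\Big\|.$$
The diagonal terms contribute at most $C\operatorname{tr}\Pi\le Cn^{1/4}$. By (7), the remaining sum has $L_r$ norm at most $C_r\|\Pi\|_F\le C_rn^{1/8}$.

Cover the matrices $K_\xi$ by $Cn^{d_0}$ Frobenius balls of radius one, centered in the family. With $r=8d_0$, the maximum of $\mathcal M_\xi(x)^{1/2}$ over the centers is $O_P(n^{1/4})$. Moving from a center within its ball changes $\mathcal M_\xi(x)$ by at most $|x|^2$. Hence $\sup_\xi\mathcal M_\xi(x)=O_P(n^{1/2})$. Since each $\mathcal M_\xi^{1/2}$ is a seminorm, the slack in Lemma 1 shows that $V^\circ-x$ satisfies (2) with probability tending to one.

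Next, write $\boldsymbol\pi=(\pi(Z_i))_i$. As in Section C,
$$|\tilde v-v^*|\le\pi_0^{-2}\{|H(U-\boldsymbol\pi)|+|(I-H)\boldsymbol\pi|\}=o_P(\sqrt n).$$
When $v^\circ$ is feasible, $|v-\tilde v|\le|v^\circ-\tilde v|$. Thus $|v-v^*|=o_P(\sqrt n)$. These statements concern only the predictors and do not depend on $\gamma$.

Finally,
$$n(\hat\theta-\theta)-\sum_iI_i=\sum_i(v_i-v_i^*)\{\phi(Y_i)-g_i\}+\sum_i(v_i-1)g_i.$$
Given the predictors, the first sum has second moment at most $|v-v^*|^2$. For the second, put $w_i=\lambda_i(v_i-1)$, so that
$$v_i-1=\pi_0^{-1}e^{3/2}\,w_i\,\langle\kappa(Z_i),\kappa(0)\rangle.$$
The norm of the second sum is therefore at most $C\|\sum_iw_i\,g_i\otimes\kappa(Z_i)\|$. When $v$ is feasible, Theorem 1 and (2) bound its averaged square by a deterministic $o(n)$ sequence. Markov's inequality completes the proof. ∎
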